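\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CX}{C_{\mathcal{X}}}
\newcommand{\CY}{C_{\mathcal{Y}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\mathrm{Proj}_{\cU}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Sharp Convergence Conditions and Fixed Inner Budgets for\\ Inexact Projected Gradient in Gromov--Wasserstein Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

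\begin{document}
\maketitle

\begin{abstract}
Gromov--Wasserstein optimal transport (GWOT) minimizes a nonconvex quadratic over the polytope of $n\times m$ couplings. Liang and Yang proved that projected gradient with inexact projections converges if the step size is below $1/L_f$ and the scaled marginal residuals are summable and obey a further decay condition. We determine the exact conditions. The iterates converge whenever the unscaled residuals are summable and the step size is below $2/\lambda_f$, where $\lambda_f\le L_f$ is the largest positive curvature along the polytope. Examples with five-point metric spaces show that every nonsummable tolerance sequence admits a divergent run, and that the step-size bound cannot be raised. We also show that tolerances can be dropped altogether. A fixed budget of $O((n+m)^{3/2})$ warm-started dual steps per projection gives linear convergence. A single dual update does too if the step size is at most $1/(2(n+m)^3L_f)$, and this threshold is optimal for general quadratics up to a constant factor.
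\end{abstract}

\section{Introduction}

Consider two finite spaces with $n\ge2$ and $m\ge2$ points, probability vectors $a$ and $b$, and symmetric dissimilarity matrices $\CX$ and $\CY$. Their couplings form the polytope
\[
\cU:=\{\Pi\in\R^{n\times m}_+:\cA\Pi=r\},\qquad \cA\Pi:=[\Pi1_m;\,\Pi^\top1_n],\qquad r:=[a;\,b].
\]
GWOT \cite{memoli} minimizes $\sum\ell((\CX)_{ii'},(\CY)_{jj'})\Pi_{ij}\Pi_{i'j'}$ over $\cU$. For every loss $\ell$, and also for the fused variant, the problem has the form
\begin{equation}\label{gw}
\min_{\Pi\in\cU}\ f(\Pi):=\tfrac12\ip{\Pi}{\cQ\Pi}+\ip{M}{\Pi},
\end{equation}
with $\cQ$ self-adjoint. We treat all such $f$ with $\cQ\ne0$. The squared loss reduces to $M=0$ and $\cQ\Pi=-2\CX\Pi\CY$. Put
\[
N:=n+m,\qquad L_f:=\|\cQ\|,\qquad \lambda_f:=\max\{\ip{D}{\cQ D}:\cA D=0,\ \|D\|\le1\}\in[0,L_f].
\]

Projections onto $\cU$ are usually computed by a dual method that is stopped early. The resulting inexact projected gradient (iPG) iteration is
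\begin{equation}\label{step}
Z^k:=\Pi^k-\tfrac1\gamma\nabla f(\Pi^k),\qquad \Pi^{k+1}:=[Z^k+\cA^*y^{k+1}]_+,
\end{equation}
where $y^{k+1}$ is the output of the dual method. Liang and Yang \cite{LY} accept $y^{k+1}$ when
\begin{equation}\label{LYrule}
\|\cA\Pi^{k+1}-r\|\le\varepsilon_k/(1+\|y^{k+1}\|).
\end{equation}
For $\gamma>L_f$ and summable $\{\varepsilon_k\}$, they show that accumulation points are stationary. Their main theorem gives convergence of the whole sequence if, in addition,
\begin{equation}\label{LYtail}
\sum_{k\ge0}\Big(\sum_{i\ge k}\varepsilon_i^2\Big)^{1-1/\tau}<\infty\quad\text{for some }\tau>1.
\end{equation}
The theorem gives no rate. Their implementation also caps the number of inner iterations, and they point out that the theory does not cover this. We ask: \emph{exactly which tolerances and step sizes guarantee convergence, and is a fixed amount of inner work enough?}

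\paragraph{Contributions.} We answer both questions.
\begin{itemize}
\item \textbf{Convergence under weaker conditions.} For every $\gamma>\lambda_f/2$, vanishing tolerances give stationary accumulation points. Summable tolerances give convergence of the whole sequence, with a rate. Neither \eqref{LYtail} nor the scaling in \eqref{LYrule} is needed (Theorems~\ref{thm-sub} and~\ref{thm-full}).

\item \textbf{Linear convergence with fixed inner work.} Our inexact condition can always be met in a fixed number of dual steps. For $\gamma\ge L_f$, $\lceil17N^{3/2}\rceil$ steps suffice, whatever the costs, the marginals and the iteration index, and they give R-linear convergence. For $\gamma\ge2N^3L_f$, one explicit dual update per iteration gives R-linear convergence (Theorem~\ref{thm-single}).

\item \textbf{Sharpness.} The conditions $\varepsilon_k\to0$, $\sum\varepsilon_k<\infty$ and $\gamma>\lambda_f/2$ are necessary for the respective guarantees. The tail term in our rate is attained, and the order $N^3$ cannot be lowered (Section~\ref{sec-sharp}).
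\end{itemize}

\subsection{Related Work}

\paragraph{Inexact descent methods.} The analysis in \cite{LY} adds the tail of the errors to a merit function and applies the Kurdyka--{\L}ojasiewicz inequality; see also \cite{sun}. The closest general result is due to Hu and Liu \cite{HL}, who treat infeasible inexact proximal steps with $\gamma>L_f$. They obtain stationary accumulation points for square-summable errors, and full convergence under summability together with \eqref{LYtail}. They also give rates for geometric and polynomial tolerances. The recent framework of Xu, Li and Pong \cite[Theorem~3.1]{XLP} covers geometric and polynomial errors. Geometric errors for nonconvex quadratic programs are treated in \cite{qpalm}. Most of these results allow nonquadratic objectives. We use the quadratic structure, through the error bound of Luo and Tseng \cite{LT}, to reach all summable sequences. The level-crossing argument that we use for vanishing errors is familiar from stochastic approximation \cite{benaim}.

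\paragraph{Methods with fixed inner work.} Chen and Loris \cite{CL} justify a fixed number of warm-started inner iterations for convex problems. For nonconvex problems over polyhedra, Zhang and Luo \cite{ZL1,ZL2} observe that the linearized augmented Lagrangian method can oscillate. They stabilize it with an extra smoothing sequence and obtain linear convergence for quadratics. The idea of putting a dual gap into the merit function, and controlling it by a dual error bound, is theirs. Our single-loop scheme is the method \emph{without} smoothing, which is the Condat--V\~u iteration \cite{condat,vu}. For equality constraints alone, a nonconvex analysis of such methods appears in \cite{hong}, and we borrow the quadratic energy used there. Fixed-parameter Lagrangian methods are also studied in \cite{LDWW,fpadmm}. We know of no earlier global convergence proof for the unsmoothed iteration on \eqref{gw}.

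\paragraph{Algorithms for GWOT.} The single-loop Bregman method of \cite{bapg} solves a relaxation and leaves a feasibility gap. Zhang and Uribe \cite{ZU} close the gap by increasing the penalty. They obtain an $O(1/\log k)$ best-iterate bound on a squared residual and, under a support condition, a stationary accumulation point. Convergent methods for the entropic problem are given in \cite{MRP}.

\paragraph{Notation.} Norms are Euclidean (Frobenius for matrices), and linear maps carry the induced norm; thus $\|\cA\|^2\le N$. We write $[\cdot]_+$ for the entrywise positive part, $\Proj$ for the projection onto $\cU$, and $\cN(\Pi)$ for the normal cone of $\cU$ at $\Pi$. The stationary set of \eqref{gw} is $\cS:=\{\Pi\in\cU:0\in\nabla f(\Pi)+\cN(\Pi)\}$. In convergence rates, the constant in $O(\cdot)$ may depend on the problem and on the run, but not on $k$.

\section{An Inexact Projected Gradient Framework with Sharp Guarantees}

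Define
\[
\Pi(y,Z):=[Z+\cA^*y]_+,\qquad g(y,Z):=\tfrac12\|\Pi(y,Z)\|^2-\ip{r}{y},\qquad g_k:=g(\cdot,Z^k).
\]
The dual function $g(\cdot,Z)$ is convex and $N$-smooth, with gradient $\cA\Pi(y,Z)-r$. By the KKT conditions of the projection problem it has a minimizer, and $\Pi(y,Z)=\Proj(Z)$ at every minimizer $y$. As in \cite{LY}, we write $\Pi^{k,*}:=\Proj(Z^k)$. For $\gamma>\lambda_f/2$, set
\[
\omega:=\frac1{2\sin(\pi/2N)},\quad \chi:=1+\frac{L_f}\gamma,\quad \theta:=1-\frac{\lambda_f}{2\gamma},\quad \kappa:=\frac{\chi^2}{\theta^2},\quad \sigma:=\frac1{6\chi^2(\kappa+2)\omega^2}.
\]
Note that $N/\pi<\omega\le N/3$. Algorithm~\ref{alg} accepts a dual vector if its residual is small either absolutely or relative to the progress made since the warm start.

\begin{algorithm}[htb]
\caption{iPG with a residual-or-progress condition.}\label{alg}
\textbf{Input:} $\gamma>\lambda_f/2$, tolerances $\varepsilon_k\ge0$, $\Pi^0\in\R_+^{n\times m}$ and $y^0\in\R^N$.\\
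\textbf{for} $k=0,1,2,\dots$ \textbf{do}
\begin{description}
\item[\quad Step 1.] Form $Z^k$ and compute $y^{k+1}$ with
\begin{equation}\label{rule}
\|\cA\Pi(y^{k+1},Z^k)-r\|^2\le\max\{\varepsilon_k^2,\ \sigma\Delta_k\},\qquad \Delta_k:=g_k(y^k)-g_k(y^{k+1}).
\end{equation}
\item[\quad Step 2.] Put $\Pi^{k+1}:=\Pi(y^{k+1},Z^k)$.
\end{description}
\textbf{end for}
\end{algorithm}

Condition \eqref{LYrule} implies \eqref{rule}. Every run of the algorithm in \cite{LY} is therefore a run of Algorithm~\ref{alg}.

\paragraph{Well-definedness of Algorithm~\ref{alg}.} Condition \eqref{rule} can be met in bounded time even when $\varepsilon_k=0$. We use the method M-OGM-G of Zhou, Tian, So and Cheng \cite{zhou}, a variant of Kim and Fessler's OGM-G \cite{KF}, preceded by one gradient step. Fix $T\ge1$ and let $c_t:=(T-t+1)(T-t+2)(T-t+3)$. Starting from $u^0:=y^k$ and $p^1:=0$, compute for $t=1,\dots,T$
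\begin{equation}\label{inner}
u^t:=u^{t-1}-\tfrac1N\big(\nabla g_k(u^{t-1})+c_tp^t\big),\qquad p^{t+1}:=p^t+\tfrac2{c_t}\nabla g_k(u^t).
\end{equation}
Each step costs $O(nm)$ operations.

\begin{proposition}[A fixed inner budget]\label{prop-cap}
If $T\ge2\chi\sqrt{\kappa+2}\,N^{3/2}$, then $y^{k+1}:=u^T$ satisfies $\|\cA\Pi^{k+1}-r\|^2\le\sigma\Delta_k$. For $\gamma\ge L_f$, any $T\ge17N^{3/2}$ qualifies.
\end{proposition}

One may thus run \eqref{inner} until the residual is at most $\varepsilon_k$ or the budget is spent, whichever comes first.

The budget is explicit because of the next estimate. Liang and Yang \cite[Lemma~B.1]{LY} prove it with a constant defined as a maximum over all column submatrices of $\cA$. We give a short flow argument that produces the constant $\omega$.

\begin{proposition}[Explicit error bound for the projection]\label{prop-eb}
For all $y$ and $Z$,
\[
\|\Pi(y,Z)-\Proj(Z)\|\le\omega\,\|\cA\Pi(y,Z)-r\|.
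\]
\end{proposition}

We treat subsequential convergence first and the whole sequence second. All proofs are in the appendices.

\begin{theorem}\label{thm-sub}
Let $\{\Pi^k\}$ be generated by Algorithm~\ref{alg} with $\varepsilon_k\to0$. There is $\rho\in(0,1)$ such that the following hold with $\beta_k:=\rho^k+\sum_{j\ge0}\rho^{|k-j|}\varepsilon_j$, which tends to zero.
\begin{enumerate}
\item \textbf{(Boundedness and vanishing steps)} The sequence $\{\Pi^k\}$ is bounded, and $\|\Pi^{k+1}-\Pi^k\|+\|\Pi^{k,*}-\Pi^k\|=O(\beta_k)$.
\item \textbf{(Subsequential convergence)} We have $\dist(\Pi^k,\cS)=O(\beta_k)$. In particular, every accumulation point is stationary.
\item \textbf{(Objective values)} There is $f^*\in f(\cS)$ with $|f(\Pi^{k,*})-f^*|=O(\beta_k^2)$.
\end{enumerate}
\end{theorem}

The point of this estimate is that the error made at step $j$ enters the bound for step $k$ with the geometric weight $\rho^{|k-j|}$. A merit function containing $\sum_{j\ge k}\varepsilon_j^2$ gives all future errors the same weight, which is how \eqref{LYtail} arises. With geometric weights, $\{\beta_k\}$ is summable as soon as $\{\varepsilon_k\}$ is. This leads to our main result.

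\begin{theorem}\label{thm-full}
Let $\{\Pi^k\}$ be generated by Algorithm~\ref{alg}.
\begin{enumerate}
\item \textbf{(Full sequential convergence)} If $\sum_k\varepsilon_k<\infty$, then $\sum_k\|\Pi^{k+1}-\Pi^k\|<\infty$ and $\Pi^k$ converges to some $\Pi^*\in\cS$. Moreover, for some $\rho\in(0,1)$,
\begin{equation}\label{rate}
\|\Pi^k-\Pi^*\|=O\Big(\rho^k+\sum_{j<k}\rho^{k-j}\varepsilon_j+\sum_{j\ge k}\varepsilon_j\Big).
\end{equation}
\item \textbf{(Isolated stationary points)} If $\cS$ is finite and $\varepsilon_k\to0$, then $\|\Pi^k-\Pi^*\|=O(\beta_k)$ for some $\Pi^*\in\cS$. If $\cQ$ is negative definite on $\ker\cA$, then $\cS$ is finite and every $\gamma>0$ is allowed.
\item \textbf{(Linear convergence with a fixed budget)} If every $y^{k+1}$ is computed as in Proposition~\ref{prop-cap}, then $\Pi^k$ converges R-linearly to a point of $\cS$. If also $M=0$, $\gamma\ge L_f$, $\Pi^0\in\cU$ and $y^0=0$, then $\sum_{k\ge0}\|\Pi^{k,*}-\Pi^k\|^2\le17$.
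\end{enumerate}
\end{theorem}

\begin{remark}[Choices of $\{\varepsilon_k\}$]\label{rem-eps}
If $\varepsilon_{k+1}/\varepsilon_k\to1$, then $\beta_k=O(\varepsilon_k)$ and \eqref{rate} becomes $O(\sum_{j\ge k}\varepsilon_j)$. For $\varepsilon_k=(k+1)^{-\alpha}$ with $\alpha>1$, this is the rate $O(k^{1-\alpha})$ found in \cite{HL} for short steps. The sequence $\varepsilon_k=1/((k+2)\log^2(k+2))$ is also covered. It violates \eqref{LYtail} for every $\tau>1$, because $\sum_{i\ge k}\varepsilon_i^2$ has order $1/(k\log^4k)$.
\end{remark}

\begin{remark}[Euclidean distances]
Suppose that $\CX$ and $\CY$ are matrices of (unsquared) Euclidean distances between distinct points. Such matrices are negative definite on vectors with zero sum \cite{micchelli}. Since $\ker\cA=1_n^\perp\otimes1_m^\perp$, the squared-loss operator $\cQ$ is negative definite on $\ker\cA$. By Statement~2, iPG then converges for every step size and every vanishing tolerance sequence.
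\end{remark}

For short steps, the inner loop can be replaced by one explicit update, and no inexact condition needs to be checked.

\begin{theorem}[Single-loop convergence]\label{thm-single}
Let $\gamma\ge2N^3L_f$. Choose any $\Pi^{-1}=\Pi^0\in\R_+^{n\times m}$ and $y^0\in\R^N$, and run \eqref{step} with
\begin{equation}\label{single}
y^{k+1}:=y^k-\tfrac1N\big(\cA(2\Pi^k-\Pi^{k-1})-r\big).
\end{equation}
Then $(\Pi^k,y^k)$ converges R-linearly, and the limit of $\Pi^k$ belongs to $\cS$.
\end{theorem}

The difficulty here is that the multiplier $\Gamma^k$ of the constraint $\Pi\ge0$ prevents the usual bound of dual steps by primal steps. We overcome this by adding the value $\min_{X\in\cU}\ip{\Gamma^k}{X}$ of a linear transport problem to the merit function.

\section{Sharpness Examples}\label{sec-sharp}

\subsection{Tolerances and step size}

For $t\in\{4,6\}$, let $\mathcal X_t$ consist of the two groups $\{1,2\}$ and $\{3,4,5\}$. Distinct points are at distance $t$ within the first group, $6$ within the second, and $3$ across the groups. This is a metric, because all nonzero distances lie in $[3,6]$. Let $\mathcal Y$ consist of two points at distance $1$. We use uniform marginals and the squared loss.

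\begin{theorem}\label{thm-sharp}
For the pair $(\mathcal X_4,\mathcal Y)$, every $\gamma>0$ and every nonnegative sequence $\{\varepsilon_k\}$, there is a run of \eqref{step} that satisfies even the stronger condition \eqref{LYrule} and has the following properties.
\begin{enumerate}
\item \textbf{(Necessity of the tolerance conditions)} If $\sum_k\varepsilon_k=\infty$, the run does not converge. If $\varepsilon_k\not\to0$, it has an infeasible accumulation point.
\item \textbf{(Optimality of the rate)} If $\sum_k\varepsilon_k<\infty$, its limit $\Pi^*$ satisfies $\|\Pi^k-\Pi^*\|\ge c\sum_{j\ge k}\varepsilon_j$ for some $c>0$ and all $k$.
\end{enumerate}
For the pair $(\mathcal X_6,\mathcal Y)$, we have $\lambda_f=12/5$ and the following holds.
\begin{enumerate}\setcounter{enumi}{2}
\item \textbf{(Necessity of the step-size condition)} For every $\gamma\in(0,\lambda_f/2]$, exact projected gradient has an orbit of period two.
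\end{enumerate}
\end{theorem}

Consequently, a tolerance sequence guarantees convergence of the algorithm in \cite{LY} on all instances \emph{if and only if} it is summable.

\subsection{Dependence on the dimension}

\begin{proposition}\label{prop-path}
For every $n=m\ge2$ there are marginals for which the following hold.
\begin{enumerate}
\item \textbf{(Error bound)} The constant $\omega$ in Proposition~\ref{prop-eb} cannot be reduced.
\item \textbf{(Single-loop step size)} For some $f$ of the form \eqref{gw} and some starting point, the iteration of Theorem~\ref{thm-single} with $\gamma=N\omega^2L_f>N^3L_f/\pi^2$ does not converge.
\end{enumerate}
\end{proposition}

\section{Conclusions}

Summability of the marginal residuals and the bound $\gamma>\lambda_f/2$ are the exact conditions under which iPG is guaranteed to converge for GWOT. With warm starts, a fixed amount of dual work per iteration gives linear convergence to a stationary point of the original problem.

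Some limitations remain. The factor $\rho$ comes from polyhedral error bounds and is not explicit, and the limit need not be a global minimizer. We do not know whether the budget $N^{3/2}$ is optimal. Our constants are worst-case, and we report no experiments. In particular, the results do not certify the implementation in \cite{LY}, which uses a different inner method, smaller caps and heuristic step sizes.

\appendix

\section{Proof of Proposition~\ref{prop-cap}}

We need the gradient bound of \cite{zhou} in terms of the decrease actually achieved, so we include its derivation. We claim that
\begin{equation}\label{ogm}
\|\nabla g_k(u^T)\|^2\le\frac{6N}{T^2}\big(g_k(u^0)-g_k(u^T)\big).
\end{equation}
After dividing $g_k$ and $p^t$ by $N$, we may assume that the smoothness constant is $1$. Put $q^t:=\nabla g_k(u^t)$, $w^t:=u^t-q^t$ and $\varphi_t:=g_k(u^t)-\frac12\|q^t\|^2$. Then $w^{t-1}-w^t=q^t+c_tp^t$. By \cite[Theorem~2.1.5]{nesterov}, a convex $1$-smooth function satisfies $g_k(u^i)\ge g_k(u^t)+\ip{q^t}{u^i-u^t}+\frac12\|q^i-q^t\|^2$. This is equivalent to
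\begin{equation}\label{interp}
\varphi_i-\varphi_t\ge\ip{q^t}{w^i-w^t}.
\end{equation}
For $1\le t\le T+1$, write $j=T-t$ and define
\[
\alpha_t:=\frac1{(j+2)(j+3)},\qquad \varrho_t:=\frac{(j+1)(j+2)(j+3)(j+4)}4 .
\]
For $t\le T$ we have $\alpha_tc_t=j+1$, $\alpha_{t+1}-\alpha_t=2/c_t$, $\varrho_{t+1}=jc_t/4$ and $\varrho_t-\varrho_{t+1}=c_t$.

Sum \eqref{interp} over $t=1,\dots,T$, once with $i=t-1$ and weight $\alpha_t$, and once with $i=T$ and weight $2/c_t$. The left side telescopes. Since $p^t=\sum_{1\le i<t}(2/c_i)q^i$, we obtain
\begin{align*}
\alpha_1(\varphi_0-\varphi_T)&\ge\sum_{t=1}^T\ip{\alpha_tq^t-p^t}{q^t+c_tp^t}\\
&=\sum_{t=1}^T\Big(\frac{\|q^t\|^2}{c_t}+\varrho_{t+1}\|p^{t+1}\|^2-\varrho_t\|p^t\|^2\Big)\ge\frac{\|q^T\|^2}6,
\end{align*}
where the last step uses $p^1=0$, $\varrho_{T+1}=0$ and $c_T=6$. Hence
\[
g_k(u^0)-g_k(u^T)\ge\Big(\frac{(T+1)(T+2)}6-\frac12\Big)\|q^T\|^2\ge\frac{T^2}6\|q^T\|^2,
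\]
which proves \eqref{ogm}. Since $\omega\le N/3$, the assumption on $T$ gives $6N/T^2\le\sigma$. If $\gamma\ge L_f$, then $\chi\le2$ and $\theta\ge1/2$, so $2\chi\sqrt{\kappa+2}\le4\sqrt{18}<17$. \qed

\section{Proof of Proposition~\ref{prop-eb}}

Let $y^*$ minimize $g(\cdot,Z)$. Write $y-y^*=[u;v]$ and $X:=\Pi(y,Z)-\Pi(y^*,Z)$. Because $[\cdot]_+$ is monotone, $X_{ij}>0$ implies $u_i>-v_j$, and $X_{ij}<0$ implies $u_i<-v_j$.

Consider the complete bipartite graph on the rows and columns. Give row $i$ the height $u_i$ and column $j$ the height $-v_j$, and regard $X_{ij}$ as a signed flow from row $i$ to column $j$. Every nonzero flow then runs strictly downhill. Order the $N$ nodes by nonincreasing height, and let $S_l$ be the net outflow from the first $l$ nodes, so that $S_0=S_N=0$.

No flow enters the first $l$ nodes from the others. Thus $S_l$ is the sum of $|X_{ij}|$ over the edges crossing this cut. Every edge crosses at least one of the cuts, so $\|X\|^2\le\sum_lS_l^2$. The differences $S_l-S_{l-1}$ are, up to sign and order, the entries of $\cA X$. The tridiagonal matrix of order $N-1$ with diagonal $2$ and off-diagonal $-1$ has least eigenvalue $4\sin^2(\pi/2N)=\omega^{-2}$. Therefore
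\[
\|X\|^2\le\sum_{l=1}^{N-1}S_l^2\le\omega^2\sum_{l=1}^N(S_l-S_{l-1})^2=\omega^2\|\cA X\|^2 .
\]
Finally, $\Pi(y^*,Z)=\Proj(Z)$ and $\cA X=\cA\Pi(y,Z)-r$. \qed

\section{Proof of Theorem~\ref{thm-sub}}

We use the following theorem of Robinson \cite[Proposition~1]{robinson}. Let $\mathcal T$ be a set-valued map between Euclidean spaces whose graph is a finite union of polyhedra. Then there are $\delta,C>0$ such that, for $\|w\|\le\delta$, every point of $\mathcal T(w)$ lies within distance $C\|w\|$ of a point of $\mathcal T(0)$.

Below, $\delta$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line. The first lemma is essentially due to Luo and Tseng \cite{LT}.

\begin{lemma}[Stationary points]\label{lem-stat}
The set $f(\cS)$ is finite. If $\cQ$ is negative definite on $\ker\cA$, then $\cS$ is finite. Moreover, there are $\delta,C>0$ such that whenever $\Pi\in\cU$, $W\in\nabla f(\Pi)+\cN(\Pi)$ and $\|W\|\le\delta$,
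\[
\dist(\Pi,\cS)\le C\|W\|,\qquad \dist(f(\Pi),f(\cS))\le C\|W\|^2.
\]
\end{lemma}
\begin{proof}
Let $\Pi,\Pi'\in\cS$ have the same support, and put $D:=\Pi'-\Pi$. Both $D$ and $-D$ are feasible directions at both points, so $\ip{\nabla f(\Pi)}{D}=\ip{\nabla f(\Pi')}{D}=0$. Hence $\ip{D}{\cQ D}=0$ and $f(\Pi')=f(\Pi)$. There are finitely many supports, so the first two claims follow.

Robinson's theorem for the inverse of $\nabla f+\cN$ gives $\bar\Pi\in\cS$ such that $D:=\Pi-\bar\Pi$ satisfies $\|D\|\le C\|W\|$. The normal cone inequalities give $\ip{\nabla f(\bar\Pi)}{D}\ge0$ and $\ip{\nabla f(\Pi)}{D}\le\ip{W}{D}$. Expanding $f$ at $\bar\Pi$ and at $\Pi$ yields
\[
-\tfrac{L_f}2\|D\|^2\le f(\Pi)-f(\bar\Pi)\le\|W\|\|D\|+\tfrac{L_f}2\|D\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Dual gap]\label{lem-gap}
Let $G(y,Z):=g(y,Z)-\min g(\cdot,Z)$. For all $y,y',Z,Z'$, writing $\Pi=\Pi(y,Z)$,
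\begin{equation}\label{gap}
\begin{aligned}
G(y',Z')\le{}&G(y,Z)+\ip{\cA\Pi-r}{y'-y}+\ip{\Pi-\Proj(Z)}{Z'-Z}\\
&+\tfrac12\|Z'-Z+\cA^*(y'-y)\|^2 .
\end{aligned}
\end{equation}
Moreover, there are $\delta,C>0$, independent of $(y,Z)$, such that $G(y,Z)\le C\|\cA\Pi-r\|^2$ whenever $\|\cA\Pi-r\|\le\delta$.
\end{lemma}
\begin{proof}
Let $y^*$ minimize $g(\cdot,Z)$ and put $P:=\Proj(Z)=\Pi(y^*,Z)$. Then $\ip{r}{y^*}=\ip{P}{\cA^*y^*}=\|P\|^2-\ip{P}{Z}$, so
\begin{equation}\label{hZ}
h(Z):=\min g(\cdot,Z)=\ip{Z}{P}-\tfrac12\|P\|^2=\max_{X\in\cU}\big\{\ip{Z}{X}-\tfrac12\|X\|^2\big\}.
\end{equation}
Thus $h(Z')\ge h(Z)+\ip{P}{Z'-Z}$. Together with the $1$-smoothness of $\frac12\|[\cdot]_+\|^2$, this gives \eqref{gap}.

The map $(y,Z)\mapsto\cA\Pi(y,Z)-r$ is piecewise affine. If its value at $(y,Z)$ is small, Robinson's theorem for its inverse gives a zero $(\bar y,\bar Z)$ within distance $C\|\cA\Pi-r\|$ of $(y,Z)$. Apply \eqref{gap} with base point $(\bar y,\bar Z)$. The first three terms on the right vanish, which proves the last claim.
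\end{proof}

The next lemma replaces the Kurdyka--{\L}ojasiewicz argument.

\begin{lemma}[Two-sided recursion]\label{lem-rec}
Let $\{V_k\}$ be bounded below, let $s_k,\varepsilon_k\ge0$ with $\varepsilon_k\to0$, and let $F\subset\R$ be finite and nonempty. Suppose that there are $c,C,\delta>0$ such that, for all large $k$,
\begin{itemize}
\item[(a)] $V_{k+1}\le V_k-cs_k^2+C\varepsilon_k^2$;
\item[(b)] $\dist(V_{k+1},F)\le Cs_k^2$ if $s_k\le\delta$.
\end{itemize}
Then there are $V^*\in F$ and $\rho\in(0,1)$ such that $|V_k-V^*|=O(\beta_k^2)$ and $s_k=O(\beta_k)$, where $\beta_k=\rho^k+\sum_j\rho^{|k-j|}\varepsilon_j$.
\end{lemma}
\begin{proof}
By (a) and the lower bound, $\liminf s_k=0$. By (b), $\liminf V_k$ is then finite. Suppose that $\liminf V_k<\limsup V_k$, and choose $t\notin F$ strictly between them. Infinitely many $k$ satisfy $V_k\le t<V_{k+1}$. For these $k$, (a) gives $cs_k^2\le C\varepsilon_k^2$ and $0<V_{k+1}-t\le C\varepsilon_k^2$. Letting $k\to\infty$ in (b) gives $t\in F$, a contradiction. Hence $V_k$ has a finite limit $V^*$. Then $s_k\to0$ by (a), and $V^*\in F$ by (b).

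Put $v_k:=V_k-V^*$, $q:=\min\{c/C,1/2\}$ and $\rho:=(1+q)^{-1/2}$. For large $k$, (b) reads $|v_{k+1}|\le Cs_k^2$. Thus there is $k_0$ such that
\[
v_{k+1}+q|v_{k+1}|\le v_k+C\varepsilon_k^2\qquad(k\ge k_0).
\]
Whatever the sign of $v_{k+1}$, this implies both
\[
v_{k+1}\le\rho^2(v_k+C\varepsilon_k^2)\qquad\text{and}\qquad v_k\ge(1-q)v_{k+1}-C\varepsilon_k^2.
\]
Iterate the first inequality forward from $k_0$. Iterate the second toward infinity, using $v_j\to0$ and $1-q\le\rho^2$. This gives
\[
-C\sum_{j\ge k}\rho^{2(j-k)}\varepsilon_j^2\le v_k\le\rho^{2(k-k_0)}v_{k_0}+C\sum_{j=k_0}^{k-1}\rho^{2(k-j)}\varepsilon_j^2,
\]
so $|v_k|=O(\beta_k^2)$. Since $\beta_{k+1}\le\beta_k/\rho$ and $\varepsilon_k\le\beta_k$, (a) now gives $cs_k^2\le|v_k|+|v_{k+1}|+C\varepsilon_k^2=O(\beta_k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sub}]
Let $P^0:=\Proj(\Pi^0)$ and $P^{k+1}:=\Pi^{k,*}$. Define
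\[
e_k:=\|\Pi^k-P^k\|,\quad d_k:=\|P^{k+1}-P^k\|,\quad s_k^2:=d_k^2+e_k^2+e_{k+1}^2,\quad H_k:=G(y^k,Z^k).
\]
Let $\mathcal B:=I-\cQ/\gamma$, so that $\|\mathcal B\|\le\chi$. We apply Lemma~\ref{lem-rec} to
\[
V_k:=\frac2{\theta\gamma}f(P^k)+(\kappa+1)e_k^2+\frac{H_k}{6\chi^2}\ \ge\ \frac2{\theta\gamma}\min_\cU f,\qquad F:=\frac2{\theta\gamma}f(\cS).
\]

\textbf{Hypothesis (a).} Put $D:=P^{k+1}-P^k\in\ker\cA$. The projection inequality gives $\ip{Z^k-P^{k+1}}{D}\ge0$, and
\[
Z^k-P^{k+1}=-D-\tfrac1\gamma\nabla f(P^k)+\mathcal B(\Pi^k-P^k).
\]
Hence $\frac1\gamma\ip{\nabla f(P^k)}{D}\le-d_k^2+\chi e_kd_k$. Since $\ip{D}{\cQ D}\le\lambda_fd_k^2$, we get
\begin{equation}\label{primal}
\frac2{\theta\gamma}\big(f(P^{k+1})-f(P^k)\big)\le-2d_k^2+\frac{2\chi}\theta e_kd_k\le-d_k^2+\kappa e_k^2.
\end{equation}
Next, $\|Z^{k+1}-Z^k\|\le\chi t_k$ with $t_k:=d_k+e_k+e_{k+1}$. We have $t_k^2\le3s_k^2$, $e_{k+1}t_k\le\frac32s_k^2$ and $\chi\ge1$. Therefore \eqref{gap} with $y=y'=y^{k+1}$ gives
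\begin{equation}\label{dual}
H_{k+1}\le G(y^{k+1},Z^k)+3\chi^2s_k^2=H_k-\Delta_k+3\chi^2s_k^2.
\end{equation}
Combining \eqref{primal}, \eqref{dual} and Proposition~\ref{prop-eb}, we obtain
\begin{equation}\label{merit}
V_{k+1}-V_k+\frac{s_k^2}2\le(\kappa+2)e_{k+1}^2-\frac{\Delta_k}{6\chi^2}\le\frac{\|\cA\Pi^{k+1}-r\|^2-\sigma\Delta_k}{6\chi^2\sigma}.
\end{equation}
By \eqref{rule}, either the right side is nonpositive or $\|\cA\Pi^{k+1}-r\|\le\varepsilon_k$. In the second case, Lemma~\ref{lem-gap} gives $-\Delta_k\le G(y^{k+1},Z^k)\le C\varepsilon_k^2$ for large $k$. Thus (a) holds.

\textbf{Hypothesis (b).} Since $Z^k-P^{k+1}\in\cN(P^{k+1})$, we have
\[
\gamma\mathcal B(\Pi^k-P^{k+1})\in\nabla f(P^{k+1})+\cN(P^{k+1}).
\]
Also $\|\Pi^k-P^{k+1}\|\le\sqrt2\,s_k$ and $\|\cA\Pi^{k+1}-r\|\le\sqrt N s_k$. For small $s_k$, Lemmas~\ref{lem-stat} and~\ref{lem-gap} together with \eqref{dual} give
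\begin{equation}\label{close}
\dist(P^{k+1},\cS)\le Cs_k,\qquad \dist(f(P^{k+1}),f(\cS))\le Cs_k^2,\qquad 0\le H_{k+1}\le Cs_k^2.
\end{equation}
As $e_{k+1}\le s_k$, this proves (b). Hence $s_k=O(\beta_k)$ and $|V_k-V^*|=O(\beta_k^2)$, where $V^*=2f^*/(\theta\gamma)$ for some $f^*\in f(\cS)$.

\textbf{Statement 1.} We have $\|\Pi^{k+1}-\Pi^k\|\le\sqrt3\,s_k$ and $\|\Pi^{k,*}-\Pi^k\|\le\sqrt2\,s_k$. The points $\Pi^{k,*}$ lie in the compact set $\cU$.

\textbf{Statement 2.} This follows from Statement~1, the first bound in \eqref{close}, and the closedness of $\cS$.

\textbf{Statement 3.} By \eqref{close}, $V_{k+1}-\frac2{\theta\gamma}f(\Pi^{k,*})=O(s_k^2)$. Combine this with $|V_{k+1}-V^*|=O(\beta_k^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm-full}}

\textbf{Statement 1.} Summing geometric series gives
\[
\sum_{i\ge k}\beta_i\le\frac2{1-\rho}\Big(\rho^k+\sum_{j<k}\rho^{k-j}\varepsilon_j+\sum_{j\ge k}\varepsilon_j\Big)<\infty.
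\]
By Theorem~\ref{thm-sub}, $\|\Pi^{i+1}-\Pi^i\|=O(\beta_i)$. The sequence therefore has finite length and satisfies \eqref{rate}. Its limit is stationary by the same theorem.

\textbf{Statement 2.} Both $\dist(\Pi^k,\cS)$ and $\|\Pi^{k+1}-\Pi^k\|$ tend to zero. If $\cS$ is finite, the point of $\cS$ nearest to $\Pi^k$ is therefore eventually constant, and Theorem~\ref{thm-sub} gives the rate. If $\cQ$ is negative definite on $\ker\cA$, then $\lambda_f=0$, and $\cS$ is finite by Lemma~\ref{lem-stat}.

\textbf{Statement 3.} By Proposition~\ref{prop-cap}, the run satisfies \eqref{rule} with $\varepsilon_k\equiv0$, so \eqref{rate} gives R-linear convergence. Moreover, the right side of \eqref{merit} is nonpositive for every $k\ge0$. Hence
\[
\sum_{k\ge0}\|\Pi^{k,*}-\Pi^k\|^2\le2\sum_{k\ge0}s_k^2\le4\Big(V_0-\frac2{\theta\gamma}\min_\cU f\Big).
\]
Under the additional assumptions, $e_0=0$ and $\theta\gamma\ge L_f/2$. Since $\|\Pi\|\le1$ on $\cU$, we have $|f|\le L_f/2$ there. Taking $X=\Pi^0$ in \eqref{hZ} gives $H_0\le\frac12\|Z^0-\Pi^0\|^2\le\frac12$. The sum is thus at most $4(4+\frac1{12})<17$. \qed

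\section{Proof of Theorem~\ref{thm-single}}

\begin{lemma}[A shadow point from linear transport]\label{lem-lp}
Let $\Pi,\Gamma\in\R_+^{n\times m}$ satisfy $\ip{\Pi}{\Gamma}=0$, and let $\psi(\Gamma):=\min_{X\in\cU}\ip{\Gamma}{X}\ge0$. This minimum is attained at a point $\widetilde\Pi$ with $\|\Pi-\widetilde\Pi\|\le\omega\|\cA\Pi-r\|$. Moreover, there is $\delta>0$, depending only on $r$, such that $\psi(\Gamma)=0$ whenever $\|\cA\Pi-r\|\le\delta$.
\end{lemma}
\begin{proof}
For $t>0$ we have $\Pi=[\Pi-t\Gamma]_+$. By Proposition~\ref{prop-eb} with $y=0$, the point $X_t:=\Proj(\Pi-t\Gamma)$ satisfies $\|\Pi-X_t\|\le\omega\|\cA\Pi-r\|$. It minimizes $\ip{\Gamma}{X}+\frac1{2t}\|X-\Pi\|^2$ over $\cU$. Any accumulation point of $X_t$ as $t\to\infty$ can serve as $\widetilde\Pi$.

For each index set $I$, the cone $\{\cA X:X\ge0,\ \mathrm{supp}\,X\subseteq I\}$ is closed. Choose $\delta$ smaller than the distance from $r$ to each of the finitely many such cones that do not contain $r$. If $\|\cA\Pi-r\|\le\delta$, then some $X\in\cU$ has $\mathrm{supp}\,X\subseteq\mathrm{supp}\,\Pi$, and so $\ip{\Gamma}{X}=0$.
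\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-single}]
Put $\phi:=f/\gamma$, $\tau:=L_f/\gamma$ and $K:=N\omega^2$. Since $N\ge4$, we have $K\ge1$, $\tau\le1/128$ and $K\tau\le1/18$. Define
\[
\bar\cA:=\frac{\cA}{\sqrt N},\quad \cW:=I-\bar\cA^*\bar\cA,\quad R^k:=\frac{\cA\Pi^k-r}{\sqrt N},\quad D^k:=\Pi^{k+1}-\Pi^k,\quad \mu^k:=\sqrt N y^{k+1}+R^k.
\]
Then $0\preceq\cW\preceq I$ and $R^{k+1}=R^k+\bar\cA D^k$, and \eqref{single} gives $\mu^{k+1}=\mu^k-R^{k+1}$. We write $\|X\|_\cW^2:=\ip{X}{\cW X}$. By \eqref{step}, the matrix
\begin{equation}\label{slack}
\Gamma^{k+1}:=\Pi^{k+1}-Z^k-\cA^*y^{k+1}=\cW D^k+\nabla\phi(\Pi^k)-\bar\cA^*\mu^{k+1}
\end{equation}
is nonnegative and orthogonal to $\Pi^{k+1}$. From now on let $k\ge1$. Subtracting consecutive instances of \eqref{slack} gives
\begin{equation}\label{diff}
\Gamma^{k+1}-\Gamma^k=\cW(D^k-D^{k-1})+\bar\cA^*R^{k+1}+\tfrac1\gamma\cQ D^{k-1}.
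\end{equation}
Let $\widetilde\Pi^k$ be given by Lemma~\ref{lem-lp} for $(\Pi^k,\Gamma^k)$. Put $X^k:=\Pi^k-\widetilde\Pi^k$ and $\psi_k:=\psi(\Gamma^k)$. Then
\begin{equation}\label{Xk}
\bar\cA X^k=R^k,\qquad \|X^k\|\le\sqrt K\|R^k\|,\qquad \ip{\Gamma^k}{X^k}=-\psi_k.
\end{equation}

\textbf{Step 1: the augmented Lagrangian.} Let
\[
\cL(\Pi,\mu):=\phi(\Pi)-\tfrac1{\sqrt N}\ip{\mu}{\cA\Pi-r}+\tfrac1{2N}\|\cA\Pi-r\|^2,\qquad \cL_k:=\cL(\Pi^k,\mu^{k-1}).
\]
The function $\cL(\cdot,\mu^k)$ is $(1+\tau)$-smooth, and $\Pi^{k+1}=[\Pi^k-\nabla_\Pi\cL(\Pi^k,\mu^k)]_+$. Also $\cL(\Pi^k,\mu^k)=\cL_k+\|R^k\|^2$. The descent inequality for a projected gradient step gives
\begin{equation}\label{i1}
\cL_{k+1}-\cL_k\le\|R^k\|^2-\tfrac{1-\tau}2\|D^k\|^2.
\end{equation}

\textbf{Step 2: the energy.} Define
\[
E_k:=\tfrac12\|D^{k-1}\|_\cW^2+\tfrac12\|R^k\|^2,\quad J_k^2:=\|D^k-D^{k-1}\|_\cW^2+\|\bar\cA D^k\|^2,\quad \nu_k:=\ip{\Gamma^{k+1}}{\Pi^k}\ge0.
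\]
Take the inner product of \eqref{diff} with $D^k$. The left side equals $-\nu_k-\ip{\Gamma^k}{\Pi^{k+1}}\le-\nu_k$. The first two terms on the right contribute $E_{k+1}-E_k+\frac12J_k^2$. Thus
\begin{equation}\label{i2}
E_{k+1}-E_k\le-\nu_k-\tfrac12J_k^2+\tfrac\tau2\big(\|D^{k-1}\|^2+\|D^k\|^2\big).
\end{equation}

\textbf{Step 3: the linear transport value.} Take the inner product of \eqref{diff} with $X^k$. Since $\ip{\Gamma^{k+1}}{\widetilde\Pi^k}\ge\psi_{k+1}$, the left side is at most $\nu_k+\psi_k-\psi_{k+1}$. The right side equals
\[
\|R^k\|^2+\ip{\cW(D^k-D^{k-1})}{X^k}+\ip{\bar\cA D^k}{\bar\cA X^k}+\tfrac1\gamma\ip{\cQ D^{k-1}}{X^k}.
\]
We have $\|X^k\|_\cW^2+\|\bar\cA X^k\|^2=\|X^k\|^2$. By the Cauchy--Schwarz inequality and \eqref{Xk}, the last display is therefore at least
\[
\|R^k\|^2-\sqrt K\big(J_k+\tau\|D^{k-1}\|\big)\|R^k\|\ge\tfrac12\|R^k\|^2-KJ_k^2-K\tau^2\|D^{k-1}\|^2.
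\]
Hence
\begin{equation}\label{i3}
\psi_{k+1}-\psi_k\le-\tfrac12\|R^k\|^2+\nu_k+KJ_k^2+K\tau^2\|D^{k-1}\|^2.
\end{equation}

\textbf{Step 4: descent.} Let
\[
V_k:=\cL_k+8KE_k+4\psi_k+\tfrac14\|D^{k-1}\|^2,\qquad s_k^2:=\|R^k\|^2+\|D^k\|^2.
\]
Add \eqref{i1}, $8K$ times \eqref{i2}, and $4$ times \eqref{i3}. The terms in $J_k^2$ cancel, and $\nu_k$ has a negative coefficient. With $4K\tau\le2/9$ and $\tau\le1/128$, we get
\begin{equation}\label{i4}
V_{k+1}-V_k\le-\|R^k\|^2-\big(\tfrac14-4K\tau-\tfrac\tau2\big)\|D^k\|^2-\big(\tfrac14-4K\tau(1+\tau)\big)\|D^{k-1}\|^2\le-\frac{s_k^2}{50}.
\end{equation}

\textbf{Step 5: comparison with the objective.} We have $\cL_k=\phi(\Pi^k)-\ip{\bar\cA^*\mu^k}{X^k}-\frac12\|R^k\|^2$. Substitute $\bar\cA^*\mu^k$ from \eqref{slack}, use \eqref{Xk}, and expand $\phi(\widetilde\Pi^k)$ at $\Pi^k$. This yields
\[
\cL_k+\psi_k-\phi(\widetilde\Pi^k)=\tfrac1\gamma\ip{\cQ(D^{k-1}-\tfrac12X^k)}{X^k}-\ip{\cW D^{k-1}}{X^k}-\tfrac12\|R^k\|^2.
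\]
In absolute value, the three terms are at most $\frac\tau2\|D^{k-1}\|^2+\tau K\|R^k\|^2$, $\sqrt KE_k$ and $E_k$. These bounds add up to at most $\frac14\|D^{k-1}\|^2+3KE_k$. Therefore
\begin{equation}\label{i5}
0\le V_k-\phi(\widetilde\Pi^k)\le3\psi_k+11KE_k+\tfrac12\|D^{k-1}\|^2.
\end{equation}
In particular, $V_k\ge\min_\cU\phi$.

\textbf{Step 6: linear convergence.} By the optimality of $\widetilde\Pi^{k+1}$, we have $-\Gamma^{k+1}\in\cN(\widetilde\Pi^{k+1})$. This cone is invariant under translation by the range of $\cA^*$, so it also contains $Z^k-\Pi^{k+1}$. Hence
\[
\cQ(D^k-X^{k+1})-\gamma D^k\in\nabla f(\widetilde\Pi^{k+1})+\cN(\widetilde\Pi^{k+1}).
\]
Since $\|R^{k+1}\|\le\sqrt2\,s_k$, the left side has norm $O(s_k)$, and $E_{k+1}=O(s_k^2)$. For small $s_k$, Lemma~\ref{lem-lp} gives $\psi_{k+1}=0$. Lemma~\ref{lem-stat} and \eqref{i5} then give $\dist(V_{k+1},\phi(\cS))\le Cs_k^2$.

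Together with \eqref{i4}, this verifies the hypotheses of Lemma~\ref{lem-rec} with $\varepsilon_k\equiv0$. Thus $s_k=O(\rho^k)$. By \eqref{single}, the steps of both $\Pi^k$ and $y^k$ are $O(\rho^k)$, so the pair converges R-linearly. Its limit satisfies $\cA\Pi^*=r$ and $\Pi^*=[\Pi^*-\nabla\phi(\Pi^*)+\cA^*y^*]_+$. These are the KKT conditions of \eqref{gw}.
\end{proof}

\section{Proofs of Theorem~\ref{thm-sharp} and Proposition~\ref{prop-path}}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
Let $u:=(3,3,-2,-2,-2)^\top$, $v:=(1,-1)^\top$ and
\[
X(\xi,\zeta):=\tfrac1{10}1_51_2^\top+(\xi u+\zeta1_5)v^\top.
\]
This matrix is nonnegative if $3|\xi|+|\zeta|\le\frac1{10}$, and $\|\cA X(\xi,\zeta)-r\|=5\sqrt2\,|\zeta|$. Note that $\CY1_2=1_2$ and $\CY v=-v$.

For $\mathcal X_4$ we have $\CX u=-6\cdot1_5$ and $\CX1_5=16\cdot1_5-u$. Hence
\[
\nabla f(X(\xi,\zeta))=-\tfrac15(\CX1_5)1_2^\top+(32\zeta-12\xi)1_5v^\top-2\zeta uv^\top.
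\]
For any $\zeta'$, the vector $y:=\big[-\frac1{5\gamma}\CX1_5;\ \big(\zeta'-\zeta+\frac{32\zeta-12\xi}\gamma\big)v\big]$ therefore satisfies
\begin{equation}\label{drift}
X(\xi,\zeta)-\tfrac1\gamma\nabla f(X(\xi,\zeta))+\cA^*y=X(\xi+2\zeta/\gamma,\ \zeta').
\end{equation}
Let $Y$ bound $\|y\|$ over $|\xi|,|\zeta|,|\zeta'|\le1$. Choose $0<c_0\le\min\{\frac1{100},\frac\gamma{200},\frac1{5\sqrt2(1+Y)}\}$ and put
\[
\xi_0=\zeta_0=0,\qquad \xi_{k+1}=\xi_k+2\zeta_k/\gamma,\qquad |\zeta_{k+1}|=c_0\min\{\varepsilon_k,1\},
\]
with signs to be chosen. Each step of $\xi_k$ has size at most $\frac1{100}$. If $|\xi_k|\le\frac2{100}$ for all $k$, then $\Pi^k:=X(\xi_k,\zeta_k)$ is nonnegative. By \eqref{drift}, it is then a run of \eqref{step} satisfying \eqref{LYrule}.

\textbf{Statement 1.} Here $\sum|\zeta_k|=\infty$. Take $\zeta_k\ge0$ until $\xi_k\ge\frac1{100}$, then $\zeta_k\le0$ until $\xi_k\le0$, and repeat. Every phase ends, and $|\xi_k|\le\frac2{100}$ throughout. Thus $\xi_k$ does not converge, and neither does $\Pi^k$. If $\varepsilon_k\not\to0$, then $\zeta_k\not\to0$, so the bounded run has an infeasible accumulation point.

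\textbf{Statement 2.} Take all $\zeta_k\ge0$, and reduce $c_0$ so that $\xi_\infty:=\lim\xi_k\le\frac1{100}$. Since $uv^\top$ is orthogonal to $1_5v^\top$,
\[
\|\Pi^k-\Pi^*\|\ge\|uv^\top\|(\xi_\infty-\xi_k)\ge\frac{2c_0}\gamma\sum_{j\ge k}\min\{\varepsilon_j,1\}.
\]
The claim follows because $\{\varepsilon_j\}$ is bounded.

\textbf{Statement 3.} For $\mathcal X_6$ we have $\CX u=\frac65u-\frac{18}51_5$, and $\CX w=-6w$ if $w$ sums to zero on each group. Also $\ker\cA=\{wv^\top:w\perp1_5\}$ and $\cQ(wv^\top)=2(\CX w)v^\top$. Hence $\lambda_f=12/5$.

A gradient step sends $X(\xi,0)$ to $X((1-\lambda_f/\gamma)\xi,0)$, up to an element of the range of $\cA^*$, which does not affect $\Proj$. The projection commutes with row permutations within the groups. The points of $\cU$ fixed by these permutations form the segment $\{X(\xi,0):|\xi|\le\frac1{30}\}$. Exact projected gradient therefore multiplies $\xi$ by $1-\lambda_f/\gamma\le-1$ and clips the result to $[-\frac1{30},\frac1{30}]$. It exchanges $X(\frac1{30},0)$ and $X(-\frac1{30},0)$.
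\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-path}]
The $N-1$ entries $(i,i)$ and $(i+1,i)$ form a path $I$ through all rows and columns. Let $\bar\Pi$ be the uniform distribution on $I$, and let $a,b$ be its marginals. Let $B$ be the indicator matrix of the complement of $I$, and let $\mathcal P$ set the entries outside $I$ to zero.

After changing the signs of the column coordinates, $\cA\mathcal P\cA^*$ becomes the Laplacian of a path on $N$ nodes. It thus has a unit eigenvector $w$ with eigenvalue $4\sin^2(\pi/2N)=\omega^{-2}$. The matrix $W:=\mathcal P\cA^*w$ satisfies $\cA W=\omega^{-2}w$ and $\|W\|=\omega^{-1}$. For all sufficiently small $|\zeta|$ and $|\eta|$,
\begin{equation}\label{path}
\Pi(\eta w,\ \bar\Pi+\zeta W-B)=\bar\Pi+(\zeta+\eta)W.
\end{equation}

\textbf{Statement 1.} Take $Z=\bar\Pi-B$. Then $\Pi(0,Z)=\bar\Pi$ is feasible, so $\Proj(Z)=\bar\Pi$. By \eqref{path}, equality holds in Proposition~\ref{prop-eb} for $y=\eta w$ with small $\eta\ne0$.

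\textbf{Statement 2.} Let $\gamma=N\omega^2$ and, up to a constant, $f(\Pi)=-\frac12\|\Pi-\bar\Pi\|^2+\gamma\ip{B}{\Pi}$, so that $L_f=1$. By \eqref{path}, as long as the coefficients stay small, the iterates have the form $\Pi^k=\bar\Pi+\zeta_kW$ and $y^k=\eta_kw$, where
\[
\eta_{k+1}=\eta_k-\tfrac1\gamma(2\zeta_k-\zeta_{k-1}),\qquad \zeta_{k+1}=\big(1+\tfrac1\gamma\big)\zeta_k+\eta_{k+1}.
\]
Start from $\eta_0=0$ and $\zeta_{-1}=\zeta_0\ne0$. Eliminating $\eta$ gives $\zeta_{k+1}=(2-\frac1\gamma)\zeta_k-\zeta_{k-1}$ for $k\ge1$. The characteristic roots are nonreal and have modulus one. Hence $\zeta_k$ does not converge, while $|\zeta_k|+|\eta_k|\le C|\zeta_0|$ for all $k$. For small $\zeta_0$, \eqref{path} therefore applies at every step.
\end{proof}

\end{document}
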